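# Minimax Price of Arbitrary Equivariance Tolerances in Square Linear Regression, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate symmetry rarely fails by the same amount under every transformation. A map may nearly respect small deformations and ignore large ones. We study linear regression from $\mathbb R^p$ to $\mathbb R^p$ with isotropic Gaussian inputs and noise, where one orthogonal representation acts on both sides and each group element has its own known tolerance. The group, the representation and the tolerances are arbitrary. For $n\ge 2p+2$ samples, we prove that one convex program gives the minimax prediction risk within a factor $O(\log p)$. Its dual assigns a weight to each transformation, and a spectral filter built from these weights attains the upper bound. The factor does not depend on the number of constraints, and for this program it cannot be reduced below order $\log p/\log\log p$. If the input and output representations differ, linear filters can be polynomially suboptimal. The proof rests on a rounding theorem for random orthogonal matrices, which turns commutator bounds that hold on average into bounds that all hold simultaneously. For coefficients of bounded operator norm, we also cover underdetermined designs, with a further loss in sample size that is polylogarithmic in the signal-to-noise ratio.

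## 1 Introduction

Many learning problems map a state to another state of the same kind, as in time stepping, denoising and residual layers. Symmetry can save labels in these problems, but prior knowledge of it is usually graded. Small rotations are trusted more than large ones (Romero & Lohit, 2022), and a deformation is trusted according to how much it distorts space (Mallat, 2012). The learner then faces a continuum of partly valid constraints. How strongly should each be enforced, and how much error remains after the best choice?

Anonymous (2027) answers this question when a single radius bounds the distance to the equivariant subspace. That paper proves that shrinking the non-equivariant component is minimax up to constants, and it also treats radii attached to orthogonal blocks. Constraints from different transformations, however, need not split into orthogonal blocks. The general theory of Juditsky & Nemirovski (2018) allows arbitrary quadratic constraints, but it loses the logarithm of their number. A net of a high-dimensional group can have exponentially many elements, so that loss can be polynomial in $p$. For arbitrary quadratic constraints a polynomial loss does occur, because they can encode sparsity. Can a graded symmetry likewise hide structure that only a nonlinear learner can use?

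In this paper, we show that it cannot, beyond a factor $\log p$, when the same representation acts on inputs and outputs. The reason is that a product of approximately equivariant maps is again approximately equivariant. We use a random walk on such products to build a prior that satisfies all the constraints at once.

The contributions, all for isotropic Gaussian regression with known tolerances and noise level, are the following.

1. For every group, every orthogonal representation shared by inputs and outputs, and every tolerance function, we determine the minimax risk within $O(\log p)$ when $n\ge2p+2$ (Theorem 2). The main tool is a rounding theorem for commutators (Theorem 3).
2. We extend the characterization to underdetermined designs under an operator norm bound, up to logarithmic changes in sample size (Theorem 5). We also derive a linear program for tolerances constant on conjugacy classes, and a spectral gap guarantee for weighted group averaging.
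3. We show that the logarithm in the comparison is necessary up to $\log\log p$, and that the theorem fails polynomially without a shared representation (Propositions 7 and 8).

## 2 Preliminaries

Let $G$ be any group and let $\phi:G\to O(p)$ be a representation. Give $\mathcal H=\mathbb R^{p\times p}$ the Frobenius inner product, and write $\|\cdot\|$ for its norm. Define
$$D_gA=\phi(g)A\phi(g)^\top-A .$$
With $[J,A]=JA-AJ$, we have $\|D_gA\|=\|[\phi(g),A]\|$. Its square is the mean squared equivariance error of $x\mapsto Ax$ under $g$ on a standard Gaussian input.

A *tolerance* is any function $\rho:G\to[0,\infty]$. It defines the class
$$\mathcal T(\rho)=\{\Theta\in\mathcal H:\ \|D_g\Theta\|\le\rho(g)\ \text{ for all } g\in G\}. \tag{1}$$
The value $0$ imposes an exact symmetry, and the value $\infty$ imposes nothing.

We observe $n$ independent pairs
$$x_i\sim N(0,I_p),\qquad y_i=\Theta x_i+\xi_i,\qquad \xi_i\sim N(0,\sigma^2I_p), \tag{2}$$
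where $\sigma>0$ and the noise is independent of the inputs. The prediction risk equals $\mathcal R(\widehat\Theta,\Theta)=\mathbb E\|\widehat\Theta-\Theta\|^2$. The minimax risk over all measurable estimators is
$$\mathfrak M_n(\rho)=\inf_{\widehat\Theta}\ \sup_{\Theta\in\mathcal T(\rho)}\mathcal R(\widehat\Theta,\Theta).$$

Write $A\otimes A$ for the operator $F\mapsto\langle A,F\rangle A$ on $\mathcal H$. Every operator $\Omega\succeq0$ on $\mathcal H$ is a finite sum $\sum_iA_i\otimes A_i$. Its two marginals
$$T_\Omega=\sum_iA_iA_i^\top,\qquad T'_\Omega=\sum_iA_i^\top A_i$$
depend only on $\Omega$, and do so linearly. The second moments that satisfy the tolerances *on average* form the set
$$\mathcal K(\rho)=\{\Omega\succeq0:\ \operatorname{tr}(D_g\Omega D_g^*)\le\rho(g)^2\ \text{ for all }g\}.$$
Finally, $\mathsf L_T$ denotes left multiplication by $T$, and $c,C$ denote positive universal constants.

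## 3 A minimax rule for arbitrary tolerances

### 3.1 Laplacian shrinkage as weighted symmetry enforcement

Let $w\ge0$ be a finitely supported weight on $\{g:\rho(g)<\infty\}$, and let $\widetilde\Theta$ be the ordinary least squares (OLS) estimate. Set
$$\Delta_w=\sum_gw_gD_g^*D_g,\qquad \widehat\Theta_w=(I-\Delta_w)_+\widetilde\Theta, \tag{3}$$
where $(\cdot)_+$ is the positive part of a self-adjoint operator. Equivariant directions are kept in full. Every other eigendirection is shrunk according to its weighted equivariance error, and it is removed once that error reaches one. For a compact group, Haar weights give the projected shrinkage family of Anonymous (2027).

### 3.2 Risk decomposition and oracle weights

Define the *price*
$$\mathfrak P_n(\rho)=\max\{\operatorname{tr}\Omega:\ \Omega\in\mathcal K(\rho),\ n\Omega\preceq\sigma^2I\}. \tag{4}$$
It is the largest energy that respects each tolerance on average and stays below the noise level in every direction.

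**Proposition 1 (Risk bound and duality).** *For $n\ge p+2$ and $\Theta\in\mathcal T(\rho)$,*
$$\mathcal R(\widehat\Theta_w,\Theta)\le\frac n{n-p-1}\Big[\sum_gw_g\rho(g)^2+\frac{\sigma^2}n\operatorname{tr}(I-\Delta_w)_+\Big]. \tag{5}$$
*The infimum of the bracket over $w$ equals $\mathfrak P_n(\rho)$.*

The first term bounds the bias from trusting each transformation. The second counts the parameters left to estimate. The bracket is convex in $w$.

### 3.3 The minimax price of arbitrary tolerances

Proposition 1 is a standard duality calculation. The main result is that no estimator can do much better.

**Theorem 2 (Minimax rate for every tolerance).** *For every group $G$, every representation $\phi:G\to O(p)$, every $\rho:G\to[0,\infty]$, every $\sigma>0$ and every $n\ge2p+2$,*
$$\frac{c}{\log(3p)}\,\mathfrak P_n(\rho)\ \le\ \mathfrak M_n(\rho)\ \le\ 2\,\mathfrak P_n(\rho). \tag{6}$$
*The upper bound is obtained within the family (3). The lower bound holds for every $n\ge1$.*

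The usual lower bound draws $\Theta$ from $N(0,\Omega)$ and rescales it to fit the class. For a general $\Omega\in\mathcal K(\rho)$, this can lose a factor $p$. Take $G=O(p)$ and $A_i=e_1e_i^\top+e_ie_1^\top$ for $2\le i\le p$. Every reflection that fixes $e_1$ has $\sum_i\|D_gA_i\|^2=8$. Yet a draw $\Theta=\sum_i\gamma_iA_i$ has $\|D_g\Theta\|^2=8|\gamma|^2$ for the reflection along $\gamma$. Each constraint holds on average, while a typical draw badly violates one of them.

### 3.4 From average constraints to simultaneous constraints

For orthogonal matrices, this obstacle can be removed by moving each draw slightly.

**Theorem 3 (Rounding).** *Let $u$ be a finitely supported random element of $O(d)$ such that $u^\top$ has the same law as $u$. For every integer $M\ge1$ there is a map $u\mapsto v(u)\in\mathbb R^{d\times d}$ with $\|v(u)\|_{\rm op}\le1$ such that:*

1. *$\mathbb E\|v(u)-u\|^2\le 2d\log(d)/M$.*
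2. *For every value $u_0$ of $u$ and every matrix $J$,*
$$\|[J,v(u_0)]\|^2\le4M\,\mathbb E\|[J,u]\|^2 .$$

*Moreover, $v(u_0)$ lies in the algebra $\mathcal A$ generated by the values of $u$. Statement 2 also holds for $\pi(v(u_0))$ and $\pi(u)$, whenever $\pi$ is a unital homomorphism from $\mathcal A$ to a real matrix algebra that respects transposition.*

The proof follows the second moment of a product of independent copies of $u$. Its von Neumann entropy never exceeds $2\log d$, so one of the first $M$ steps adds little entropy. At that step, $u$ is close to a combination of short products, and the Leibniz rule bounds all commutators of that combination at once.

To deduce Theorem 2, we replace an optimal $\Omega$ by a block diagonal second moment whose energy is spread evenly within each block. We then exponentiate each block and apply Theorem 3. Appendix C gives the details.

## 4 Geometry and designs beyond the basic regime

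### 4.1 Character ratios and blockwise retention

Suppose that $G$ is compact and $\phi$ is continuous. Let $\mathcal H_1,\dots,\mathcal H_m$ be the real isotypic components of $\mathcal H$ under conjugation. Write $s_j$ for their dimensions and $c_j(g)$ for their characters divided by $s_j$.

**Corollary 4 (Linear program).** *If $\rho$ is constant on conjugacy classes, then*
$$\mathfrak P_n(\rho)=\max\Big\{\sum_jz_j:\ 0\le z_j\le\frac{\sigma^2s_j}n,\ \ 2\sum_jz_j\big(1-c_j(g)\big)\le\rho(g)^2\ \text{ for all }g\Big\}.$$
*The upper bound in (6) is obtained with one shrinkage coefficient per component.*

### 4.2 Leakage beyond full ordinary least squares

When $n<p$, signal that has not been estimated acts as extra noise in the output coordinates where it lies. We add this leakage to the noise level in (4).

Fix $0<B<\infty$. Let $\mathfrak M_n^B(\rho)$ be the minimax risk over those $\Theta\in\mathcal T(\rho)$ with $\|\Theta\|_{\rm op}\le B$. For real $N>0$, define
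$$\mathfrak P^B_N(\rho)=\max\{\operatorname{tr}\Omega:\ \Omega\in\mathcal K(\rho),\ \ T_\Omega,T'_\Omega\preceq B^2I,\ \ N\Omega\preceq\sigma^2I+\mathsf L_{T_\Omega}\}. \tag{7}$$
This is again a convex program.

**Theorem 5 (Minimax rate with leakage).** *Let $K=\lceil\log_2(2+B^2/\sigma^2)\rceil$. For every $G,\phi,\rho$ and every $n\ge K$,*
$$\frac c{\log(3p)}\,\mathfrak P^B_{CK^2n}(\rho)\ \le\ \mathfrak M^B_n(\rho)\ \le\ 3\,\mathfrak P^B_{n/(8K)}(\rho). \tag{8}$$

No relation between $n$ and $p$ is required. The estimator makes $K$ filtered corrections, each on a fresh batch.

The two sides of (8) use different sample sizes, and the price can change sharply between them. For example, with $\rho\equiv\infty$, invariance gives $\mathfrak P_N^B=\min\{pB^2,\ \sigma^2p^2/(N-p)_+\}$. Theorem 5 locates such thresholds up to powers of $K$.

### 4.3 Choosing a distribution for group averaging

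Suppose that a set of transformations detects every departure, with a different transformation allowed for each departure. Then a single sampling distribution detects all departures almost as well.

**Corollary 6 (Spectral gap).** *Let $p\ge2$, $S\subset O(p)$ and $\kappa>0$. Suppose that $\sup_{U\in S}\|[U,A]\|\ge\kappa\|A\|$ for every traceless $A$. Then some finitely supported probability measure $\mu$ on $S$ satisfies*
$$\mathbb E_{U\sim\mu}\|[U,A]\|^2\ge\frac{c\,\kappa^2}{\log(3p)}\|A\|^2\qquad\text{for every traceless }A.$$

The corresponding statement for vectors loses a factor $p$. Some reflection moves any given unit vector by $2$. Under any distribution on reflections, however, some unit vector has mean squared displacement at most $4/p$.

## 5 Examples

The examples address three questions. ***(i)*** What does a tolerance function add to a single radius? ***(ii)*** Is the logarithm needed? ***(iii)*** Is the shared representation needed?

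### 5.1 Constant and local tolerances

Let $G$ be compact, $\phi$ continuous and $\rho\equiv\rho_0$. Write $r$ for the dimension of the equivariant subspace, $s=p^2-r$, and $P_\perp$ for the projector onto the complement. The Haar average of $D_g^*D_g$ is $2P_\perp$, and $D_g^*D_g\preceq4P_\perp$. Hence
$$\mathfrak P_n\asymp\sigma^2r/n+\min\{\rho_0^2,\ \sigma^2s/n\}.$$
This is the rate of Anonymous (2027), who proves it without a logarithm.

Now let $G$ be the group of cyclic shifts, and constrain only the unit shift, with tolerance $\rho_0$. The eigenvalues of $D_1^*D_1$ are $4\sin^2(\pi j/p)$ for $j\in\mathbb Z_p$, each repeated $p$ times. Filling the lowest eigenspaces in (4) gives
$$\mathfrak P_n\asymp V/p+\min\{\rho_0^{2/3}V^{2/3},\ V\},\qquad V=\sigma^2p^2/n .$$
At $\rho_0^2=V/p^2$, the price has order $Vp^{-2/3}$. The smallest single radius that covers this class has order $\rho_0p$, and it gives a rate of order $V$.

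### 5.2 The logarithm

**Proposition 7.** *For infinitely many $p$, there is a tolerance on the signed permutation matrices such that, for $n\ge2p+2$ and $\sigma^2=np$,*
$$\mathfrak P_n(\rho)\ge c\,\frac{\log p}{\log\log p}\,\mathfrak M_n(\rho).$$

### 5.3 Different input and output representations

With a separate output representation $\psi$, the defect becomes $D_gA=\psi(g)A\phi(g)^\top-A$.

**Proposition 8.** *Let $O(p)$ act in the standard way on inputs and trivially on a scalar output. Let $n\ge2p+2$ and $\sigma^2=n/p$. There is a tolerance with price $1$ and minimax risk at most $C\sqrt{\log(3p)/p}$. For this tolerance, every fixed linear map applied to the OLS estimate has worst-case risk at least $1/2$.*

## 6 Conclusion

In isotropic Gaussian regression with a shared input and output representation, the statistical value of any known system of equivariance tolerances is given, up to logarithms, by a convex program. When OLS is available, the dual variables say how strongly to enforce each transformation. The result depends on the fact that the maps can be composed, and it can fail when they cannot. The remaining $\log\log p$ gap, adaptation to unknown tolerances, and nonlinear predictors are left open.

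## A Extended Related Work

**Approximate symmetry.** Priors, penalties and projections have all been used to soften equivariance (Finzi et al., 2021; Berndt & Stühmer, 2026; Rahman et al., 2026). Bietti et al. (2021) and Petrache & Trivedi (2023) bound generalization for sets of transformations that need not be groups. Mohammad et al. (2026) select among subgroups of a cyclic group. The minimax formulation used here comes from Anonymous (2027). We know of no earlier nearly matching lower bound for general tolerances.

**Minimax estimation.** Linear filters are nearly optimal on ellipsoids and hyperrectangles (Pinsker, 1980; Donoho et al., 1990). Pathak et al. (2024) treat one ellipsoid under random design. The closest general result is Theorem 2.1 of Juditsky & Nemirovski (2018). For a bounded intersection of $k$ elliptic cylinders, it compares a semidefinite relaxation with the minimax risk within a factor logarithmic in $k$ and in a ratio of size to risk. Program (4) is a relaxation of their type.

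Their Gaussian prior is already adequate when there are polynomially many constraints. It is also adequate for permutation representations, by a union bound over the $p^4$ differences of entries. Theorem 2 removes both restrictions.

**Entropy and operator methods.** The idea that a small entropy increment forces approximate invariance comes from random walks on groups and graphs (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). Das & Peterson (2022) develop an operator algebra version of that entropy. Comparing square roots of density matrices follows Uhlmann (1976). Cutting a positive operator into spectral levels goes back to Connes (1976), and Regev & Vidick (2019) give a finite-dimensional use. Correcting residuals on fresh batches follows Gross (2011) and Krieg (2019).

**Reweighted spectral gaps.** Corollary 6 is a matrix counterpart of the bound of Olesker-Taylor & Zanetti (2021) for the fastest mixing chain on a graph. Proposition 7 uses the familiar gap between scalar and vector-valued Lipschitz functions in high dimension. Kwok et al. (2022) use related examples.

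## B Extended Background

We use Sion's (1958) theorem in the following form. If a function is affine in each of two variables, both ranging over convex sets, and one set is compact and finite-dimensional, then the maximum over that set and the infimum over the other may be exchanged.

The next two lemmas are known. We include their short proofs.

### B.1 Commutators and functional calculus

**Lemma 9.** *Let $R$ be a rectangular matrix, let $J_1,J_2$ be orthogonal, and put $\delta=\|J_1R-RJ_2\|$.*

1. *Let $f_\ell$ be odd real functions with $\sum_\ell|f_\ell(s)-f_\ell(t)|^2\le|s-t|^2$. Put $\chi_\ell(s)=f_\ell(s)/s$, $\chi_\ell(0)=0$ and $R_\ell=\chi_\ell((RR^\top)^{1/2})R$. Then $\sum_\ell\|J_1R_\ell-R_\ell J_2\|^2\le\delta^2$.*
2. *$\|[J_1,(RR^\top)^{1/2}]\|^2\le2\delta^2$ (Araki & Yamagami, 1981).*
3. *If $H$ is skew-symmetric, then $\|[J,e^H]\|\le\|[J,H]\|$ for every $J$.*

*Proof.* In a unitary eigenbasis of a normal matrix $S$, the entries of $[J,f(S)]$ are $J_{ab}(f(\lambda_b)-f(\lambda_a))$. Lipschitz bounds on $f$ therefore pass to commutators. This proves statement 3.

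For the others, take $S=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$ and $J=J_1\oplus J_2$, so that $\|[J,S]\|^2=2\delta^2$. The off-diagonal blocks of $f_\ell(S)$ are $R_\ell$ and $R_\ell^\top$. The upper left block of $|S|$ is $(RR^\top)^{1/2}$. ∎

### B.2 Entropy of density matrices

A density matrix is a positive semidefinite matrix of trace one. Its entropy $\mathsf S(\omega)=-\operatorname{tr}\omega\log\omega$ is at most the logarithm of the dimension.

**Lemma 10.** *If $\omega,\omega'$ are density matrices and the range of $\omega$ lies in that of $\omega'$, then*
$$\|\sqrt\omega-\sqrt{\omega'}\|^2\le\operatorname{tr}\omega(\log\omega-\log\omega').$$

*Proof.* We follow Nussbaum & Szkoła (2009). Let $a_i,b_j$ be the eigenvalues, and let $c_{ij}$ be the squared inner products of the eigenvectors. The matrix $(c_{ij})$ is doubly stochastic. The right side equals $\sum c_{ij}[a_i\log(a_i/b_j)-a_i+b_j]$, and the left side equals $\sum c_{ij}(\sqrt{a_i}-\sqrt{b_j})^2$. Now use $a\log(a/b)\ge2a-2\sqrt{ab}$. ∎

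## C Proofs for the main results

### C.1 Family risk upper bound

*Proof of Proposition 1.* The OLS error is centered, with covariance $\sigma^2I/(n-p-1)$ on $\mathcal H$. This is the inverse Wishart mean; see Lemma 5 of Anonymous (2027). Hence
$$\mathcal R(\widehat\Theta_w,\Theta)=\|\min(\Delta_w,I)\Theta\|^2+\frac{\sigma^2}{n-p-1}\operatorname{tr}\big[(I-\Delta_w)_+^2\big].$$
For $t\ge0$, we have $\min(t,1)^2\le t$ and $(1-t)_+^2\le(1-t)_+$. These give (5).

The bracket in (5) is the maximum over $0\preceq\Omega\preceq(\sigma^2/n)I$ of
$$\operatorname{tr}\Omega+\sum_gw_g\big(\rho(g)^2-\operatorname{tr}(D_g\Omega D_g^*)\big).$$
Exchanging this maximum with the infimum over $w$ gives (4). ∎

The upper bound in Theorem 2 follows, since $n/(n-p-1)\le2$.

### C.2 Rounding

*Proof of Theorem 3.* Let $Z_0=I$ and $Z_m=u_m\cdots u_1$, where the $u_i$ are independent copies of $u$. Put
$$\omega_m=d^{-1}\,\mathbb E[Z_m\otimes Z_m].$$
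This is a density matrix on $\mathbb R^{d\times d}$, with range in $\mathcal A$. We have $\mathsf S(\omega_0)=0$ and $\mathsf S(\omega_M)\le2\log d$. Fix $m<M$ such that
$$\mathsf S(\omega_{m+1})-\mathsf S(\omega_m)\le2\log(d)/M .$$

The operator $\mathsf L_u$ is orthogonal. Thus $\omega^u=\mathsf L_u\omega_m\mathsf L_u^*$ has the same entropy as $\omega_m$, and $\mathbb E\,\omega^u=\omega_{m+1}$. Lemma 10 gives
$$\mathbb E\|\sqrt{\omega^u}-\sqrt{\omega_{m+1}}\|^2\le\mathsf S(\omega_{m+1})-\mathsf S(\omega_m)\le2\log(d)/M. \tag{9}$$

*Construction.* Let $(E_k)$ be an orthonormal basis of $\mathbb R^{d\times d}$. For a value $u_0$ of $u$, define
$$Q_k=\sqrt d\,\sqrt{\omega_{m+1}}(E_k),\qquad Q'_k=\sqrt d\,\sqrt{\omega_m}(u_0^\top E_k),\qquad v(u_0)=\sum_kQ_kQ_k'^\top .$$
All these matrices lie in $\mathcal A$. Since $(u_0^\top E_k)$ is also an orthonormal basis,
$$\sum_kQ_k\otimes Q_k=\mathbb E[Z_{m+1}\otimes Z_{m+1}],\qquad\sum_kQ'_k\otimes Q'_k=\mathbb E[Z_m\otimes Z_m]. \tag{10}$$
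By (10), the sum of any quadratic expression over either family equals the corresponding expectation. In particular, $\sum Q_kQ_k^\top=\sum Q_k'Q_k'^\top=I$. So the block rows $\mathbf Q=(Q_k)$ and $\mathbf Q'=(Q'_k)$ have operator norm one, and $v(u_0)=\mathbf Q\mathbf Q'^\top$ is a contraction.

*Approximation.* We have $v(u_0)-u_0=(\mathbf Q-u_0\mathbf Q')\mathbf Q'^\top$ and $u_0Q'_k=\sqrt d\sqrt{\omega^{u_0}}(E_k)$. Therefore
$$\|v(u_0)-u_0\|^2\le d\,\|\sqrt{\omega_{m+1}}-\sqrt{\omega^{u_0}}\|^2,$$
and (9) proves statement 1.

*Commutators.* The Leibniz rule gives
$$[J,v(u_0)]=\sum_k[J,Q_k]Q_k'^\top+\sum_kQ_k[J,Q_k'^\top].$$
Use the norms of $\mathbf Q$ and $\mathbf Q'$, identity (10), and $\|[J,Z^\top]\|=\|[J,Z]\|$ for orthogonal $Z$. This yields
$$\|[J,v(u_0)]\|\le\big(\mathbb E\|[J,Z_{m+1}]\|^2\big)^{1/2}+\big(\mathbb E\|[J,Z_m]\|^2\big)^{1/2}.$$
The map $\Phi(J)=\mathbb E[uJu^\top]$ is a self-adjoint contraction, and $1-t^j\le j(1-t)$ on $[-1,1]$. Hence
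$$\mathbb E\|[J,Z_j]\|^2=2\langle J,(I-\Phi^j)J\rangle\le j\,\mathbb E\|[J,u]\|^2 .$$
Since $m+1\le M$, statement 2 follows.

Finally, (10) is preserved by the linear map $\pi$. The matrices $\pi(u)$ are orthogonal, and $\pi(v(u_0))=\sum\pi(Q_k)\pi(Q_k')^\top$. The commutator argument therefore applies unchanged after $\pi$. ∎

### C.3 Balancing a second moment

**Lemma 11.** *Let $(A_i)$ be a finite family in $\mathcal H$ that is permuted by transposition. Put $T=\sum A_iA_i^\top$, $P=\operatorname{tr}T>0$ and $\delta(g)^2=\sum\|D_gA_i\|^2$. Suppose that, for some $\alpha,\beta\ge0$ and all $F$,*
$$\sum_i\langle F,A_i\rangle^2\le\alpha\|F\|^2+\beta\|T^{1/2}F\|^2+\beta\|FT^{1/2}\|^2. \tag{11}$$

*Then there are finitely many mutually orthogonal projections $\Pi_\ell$ of ranks $d_\ell\ge1$, and distinct terms $b_\ell$ of a geometric progression of ratio $4$, such that*
$$0<b_\ell<4\|T\|_{\rm op}^{1/2},\qquad\sum_\ell b_\ell^2d_\ell\le16P,$$
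*and the following holds. For any $a_\ell>0$ with $\sum a_\ell\le1$, there are finite families $V_{\ell k}=\Pi_\ell V_{\ell k}\Pi_\ell$ satisfying:*

- *(a) $\sum_kV_{\ell k}V_{\ell k}^\top\preceq b_\ell^2\Pi_\ell$ and $\sum_kV_{\ell k}^\top V_{\ell k}\preceq b_\ell^2\Pi_\ell$;*
- *(b) $\sum_{\ell,k}\|D_gV_{\ell k}\|^2\le4\delta(g)^2$ for all $g$;*
- *(c) $\sum_{\ell,k}\|V_{\ell k}\|^2\ge P/72$;*
- *(d) $\sum_k\langle F,V_{\ell k}\rangle^2\le1400\,(\alpha+\beta b_\ell^2/a_\ell)\|F\|^2$ for all $F$ and $\ell$.*

*Proof.* **Windows.** Let $(e_x)$ be an orthonormal eigenbasis of $T^{1/2}$, with eigenvalues $s_x$. The weights $\mu_{xy}=\sum_i(e_x^\top A_ie_y)^2$ are symmetric and have row sums $s_x^2$. Pairs with $s_y\ge s_x>0$ therefore have total weight at least $P/2$.

Every $s>0$ lies at distance at least $s/3$ from one of the grids $\{4^\ell\}_{\ell\in\mathbb Z}$ and $\{2\cdot4^\ell\}_{\ell\in\mathbb Z}$. By scaling, it suffices to check $s\in[1,2]$. There the first grid works for $s\ge3/2$, and the second works for $s\le3/2$.

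We can thus choose one grid $(b_\ell)$ for which weight at least $P/4$ lies on *good* pairs. These are the pairs with $s_y\ge s_x>0$ and with $s_x$ at distance at least $s_x/3$ from the grid.

Let $\Pi_\ell$ and $\Pi_\ell^+$ be the spectral projections of $T^{1/2}$ on $(b_\ell/4,b_\ell)$ and $(b_\ell/4,\infty)$. Keep only those $\ell$ with $\Pi_\ell\ne0$. The stated bounds on $b_\ell$ follow. Summing a geometric series for each $x$ also gives
$$\sum_\ell b_\ell^2\operatorname{tr}\Pi^+_\ell\le16\cdot\tfrac{16}{15}P\le18P. \tag{12}$$

For $s\ge0$, let $f_\ell(s)$ be the distance from $s$ to the complement of $(b_\ell/4,b_\ell)$, and extend $f_\ell$ oddly. These functions have slopes $\pm1$ on disjoint sets, so Lemma 9(1) applies. Put $\chi_\ell(s)=f_\ell(s)/s\in[0,1]$ and
$$C_{\ell i}=\chi_\ell(T^{1/2})A_i .$$
Apply that lemma to the block row $(A_i)$, with $J_1=\phi(g)$ and $J_2$ a direct sum of copies of $\phi(g)$. It gives the first of the bounds
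$$\sum_{\ell,i}\|D_gC_{\ell i}\|^2\le\delta(g)^2,\qquad\sum_iC_{\ell i}C_{\ell i}^\top=f_\ell(T^{1/2})^2\preceq b_\ell^2\Pi_\ell. \tag{13}$$

**The new family.** Fix $\ell$ and drop it from the notation. With $\gamma=1/1400$, put
$$R=\sum_iC_i^\top C_i,\qquad E=\gamma(b^2I+aT),\qquad S=(R+E)^{1/2},\qquad V_{ij}=C_iS^{-1}C_j^\top .$$
The index $k$ runs over the pairs $(i,j)$. By construction, $V_{ij}=\Pi V_{ij}\Pi$.

**(a)** Since $S^{-1}RS^{-1}\preceq I$, we have $\sum V_{ij}V_{ij}^\top\preceq\sum C_iC_i^\top\preceq b^2\Pi$. The second bound follows from $V_{ij}^\top=V_{ji}$.

**(b)** Stack all the $C_i$, all the $\sqrt{\gamma a}\,A_i$, and $\sqrt\gamma\,bI$ into a block column $\mathbf C$. Since $\sum A_i^\top A_i=T$, we have $\mathbf C^\top\mathbf C=S^2$. So the $V_{ij}$ are among the blocks of $(\mathbf C\mathbf C^\top)^{1/2}=\mathbf CS^{-1}\mathbf C^\top$. Lemma 9(2) gives
$$\sum_{i,j}\|D_gV_{ij}\|^2\le2\sum_i\|D_gC_i\|^2+2\gamma a\,\delta(g)^2 .$$
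Sum over $\ell$ and use (13).

**(c)** Let $h=\sum\|V_{ij}\|^2=\|S^{-1/2}RS^{-1/2}\|^2$. Put $t=\operatorname{tr}(\Pi^+R)$ and $t'=\operatorname{tr}(\Pi^+E)$. By Cauchy–Schwarz,
$$t^2=\langle S^{1/2}\Pi^+S^{1/2},\,S^{-1/2}RS^{-1/2}\rangle^2\le\operatorname{tr}(\Pi^+S\Pi^+S)\,h\le\operatorname{tr}(\Pi^+S^2)\,h=(t+t')h .$$
Hence $h\ge t-t'$. Restoring $\ell$, the good pairs give
$$\sum_\ell t_\ell=\sum_\ell\sum_{x,y}\chi_\ell(s_x)^2\,\mu_{xy}\,\mathbf 1\{s_y>b_\ell/4\}\ge\frac19\cdot\frac P4 .$$
By (12), $\sum_\ell t'_\ell\le19\gamma P\le P/72$. This proves (c).

**(d)** We have $\langle F,V_{ij}\rangle=\langle\chi(T^{1/2})FC_jS^{-1},A_i\rangle$. Apply (11) for each $j$, and use $\chi\le1$ and $s\chi(s)\le b$. This gives
$$\sum_{i,j}\langle F,V_{ij}\rangle^2\le\sum_j\operatorname{tr}\Big[FC_jS^{-1}\big((\alpha+\beta b^2)I+\beta T\big)S^{-1}C_j^\top F^\top\Big].$$
Since $a\le1$ and $E\preceq S^2$,
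$$(\alpha+\beta b^2)I+\beta T\preceq\gamma^{-1}(\alpha/b^2+\beta/a)\,S^2 .$$
The second bound in (13) now gives (d). ∎

### C.4 Rounding one block

From here on, set $\eta=10^{-4}$ and $M=\lceil4\eta^{-4}\log(3p)\rceil$.

**Lemma 12.** *Let $\Pi$ be a projection of rank $d\ge1$, and let $V_k=\Pi V_k\Pi$ satisfy (a) with bound $b$. Let $X=\sum_k\varepsilon_kV_k$, with independent uniform signs. There is a function $X'=\Pi X'\Pi$ of the signs such that*
$$\mathbb E\|X'-X\|^2\le6\eta^2b^2d$$
*and, for every choice of signs and every $g$,*
$$\|X'\|_{\rm op}\le b/\eta,\qquad\|D_gX'\|^2\le8M\sum_k\|D_gV_k\|^2 .$$

*Proof.* Let
$$H=\frac\eta b\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix}=\sum_k\varepsilon_kH_k,\qquad u=e^H .$$
The matrix $u$ is orthogonal and has the same law as $u^\top$. It is the identity on the complement of the range of $\Pi\oplus\Pi$. Let $\bar u$ be its restriction to that range.

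Apply Theorem 3 to $\bar u\oplus1\in O(2d+1)$, with $\pi(A\oplus t)=A\oplus tI_{2p-2d}$. Let $v$ be the image under $\pi$ of the rounded matrix. Define $X'$ as $b/\eta$ times the upper right $p\times p$ block of $v$.

The scalar summand contributes nothing to that block, so $X'=\Pi X'\Pi$. The operator norm bound holds because $v$ is a contraction. For $J=\phi(g)\oplus\phi(g)$, Theorem 3 and Lemma 9(3) give
$$\|D_gX'\|^2\le(b/\eta)^2\cdot4M\,\mathbb E\|[J,H]\|^2=8M\sum_k\|D_gV_k\|^2 .$$

It remains to bound the error. The upper right block of $v-u$ has mean squared norm at most $6d\log(3p)/M\le\frac32\eta^4d$.

Expand the fourth moment of $H$, and use $|\operatorname{tr}H_jH_kH_jH_k|\le\operatorname{tr}H_j^2H_k^2$. With (a), this gives
$$\mathbb E\operatorname{tr}H^4\le3\operatorname{tr}\Big[\Big(\sum_kH_k^2\Big)^2\Big]\le6\eta^4d .$$
Since $|e^{it}-1-it|\le t^2/2$, we obtain $\mathbb E\|u-I-H\|^2\le\frac32\eta^4d$. Combine the two errors by the triangle inequality, and multiply by $(b/\eta)^2$. ∎

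### C.5 The lower bounds in Theorems 2 and 5

Let $\Omega$ be optimal in (4), or in (7) with $N=10K^2n/\eta^2$. Put $P=\operatorname{tr}\Omega$, which we may assume is positive. In the two cases, set
$$(\alpha,\beta)=(\sigma^2/n,\ 0)\qquad\text{or}\qquad(\alpha,\beta)=(\sigma^2/N,\ 1/N).$$

Write $\Omega=\sum A_i\otimes A_i$, and replace each $A_i$ by the pair $A_i/\sqrt2$, $A_i^\top/\sqrt2$. Since $D_g(A^\top)=(D_gA)^\top$, the new family has $\delta(g)\le\rho(g)$. Its marginal is $T=(T_\Omega+T'_\Omega)/2$, and it satisfies (11) because $T_\Omega\preceq2T$. In the second case $T\preceq B^2I$, so that $b_\ell<4B$.

Apply Lemma 11, and put $z_\ell=b_\ell^2/\sigma^2$. In the first case, use any admissible $a_\ell$. In the second, use
$$a_\ell=\frac{z_\ell}{4K(1+z_\ell)} .$$
These sum to at most one. Indeed, the $z_\ell$ with $z_\ell\le1$ sum to at most $16/15$, and there are at most $2+K/4$ other indices.

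**The prior.** Take independent sign vectors $\varepsilon^\ell$, and form $X_\ell$ and $X'_\ell$ by Lemma 12. Set
$$X=\sum_\ell X_\ell,\qquad X'=\sum_\ell X'_\ell,\qquad\Theta=\lambda X',\qquad\lambda=\frac1{8\sqrt M}.$$

Decompose matrices into blocks using the $\Pi_\ell$ and their common complement. The $(j,k)$ block of $[\phi(g),X'_\ell]$ vanishes unless $\ell\in\{j,k\}$. Each block of $[\phi(g),X']$ therefore has at most two contributions. By Lemma 12 and (b),
$$\|D_g\Theta\|^2\le2\lambda^2\sum_\ell\|D_gX'_\ell\|^2\le64M\lambda^2\rho(g)^2=\rho(g)^2 .$$
Also, $\|\lambda X'_\ell\|_{\rm op}\le\lambda b_\ell/\eta\le\eta b_\ell$. Since $\Theta$ is block diagonal, $\|\Theta\|_{\rm op}\le B$ in the second case. Thus every draw lies in the required class.

**Information in the data.** Let $\mathcal D$ denote the sample. Given the inputs, the pairs $(\varepsilon^\ell,(\Pi_\ell y_i)_i)$ are independent across $\ell$, and the remaining output coordinates are independent noise. Each coordinate of $\Pi_\ell y_i$, in an orthonormal basis of the range of $\Pi_\ell$, has variance at most $\sigma^2+\eta^2b_\ell^2$. The Gaussian maximizes entropy at a given variance, so the mutual information satisfies
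$$I(\varepsilon^\ell;\mathcal D)\le\tfrac12nd_\ell\log(1+\eta^2z_\ell).$$

Put $m_{\ell k}=\mathbb E[\varepsilon^\ell_k\mid\mathcal D]$. Pinsker's inequality and independence of the signs give
$$\sum_k\mathbb E\,m_{\ell k}^2\le2\sum_kI(\varepsilon_k^\ell;\mathcal D)\le2I(\varepsilon^\ell;\mathcal D).$$
We have $\mathbb E[X_\ell\mid\mathcal D]=\sum_km_{\ell k}V_{\ell k}$. Property (d) bounds the squared norm of the map $m\mapsto\sum_km_kV_{\ell k}$, since it bounds that of its adjoint. Hence
$$\mathbb E\big\|\mathbb E[X_\ell\mid\mathcal D]\big\|^2\le1400\,(\alpha+\beta b_\ell^2/a_\ell)\,nd_\ell\log(1+\eta^2z_\ell)\le1400\,\eta^2b_\ell^2d_\ell. \tag{14}$$
In the first case, the last step uses $\log(1+t)\le t$. In the second, it uses the value of $N$ and the two bounds
$$\alpha+\beta b_\ell^2/a_\ell\le5K\sigma^2(1+z_\ell)/N,$$
$$(1+z_\ell)\log(1+\eta^2z_\ell)\le z_\ell+z_\ell\log(1+B^2/\sigma^2)\le2Kz_\ell .$$

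**The risk.** The blocks are orthogonal. By (c), (14) and $\sum b_\ell^2d_\ell\le16P$,
$$\mathbb E\|X-\mathbb E[X\mid\mathcal D]\|^2\ge P/72-22400\,\eta^2P\ge P/75 .$$
Lemma 12 gives $\mathbb E\|X'-X\|^2\le96\eta^2P$. For any estimator $\widehat\Theta$, the triangle inequality in $L^2$ now yields
$$\big(\mathbb E\|\widehat\Theta/\lambda-X'\|^2\big)^{1/2}\ge\sqrt{P/75}-\eta\sqrt{96P}\ge\sqrt P/10 .$$
Its Bayes risk, and hence its worst-case risk, is at least $\lambda^2P/100=P/(6400M)$. This proves both lower bounds. ∎

## D Proofs for the extensions

### D.1 The upper bound in Theorem 5

Let $N=n/(8K)$ and $n'=\lfloor n/K\rfloor$, so that $n'\ge4N$. Fix any $P'>\mathfrak P_N^B(\rho)$.

**A dual certificate.** Write all constraints in (7) except the last as $\operatorname{tr}(\Omega Q_j)\le r_j$. Here $Q_j$ ranges over the quadratic forms $\|D_gA\|^2$ with $\rho(g)<\infty$, and the forms $|Ae|^2$ and $|A^\top e|^2$ for unit vectors $e$. Every $\Theta$ in the class satisfies $\langle\Theta,Q_j\Theta\rangle\le r_j$ and $\|\Theta\|^2\le pB^2$.

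Apply Sion's theorem on $\{\Omega\succeq0:\operatorname{tr}\Omega\le pB^2\}$. Use finitely supported multipliers $w_j\ge0$, and a multiplier $\Lambda\succeq0$ for the last constraint. Note that
$$\operatorname{tr}(\Lambda\mathsf L_{T_\Omega})=\operatorname{tr}(T_\Lambda T_\Omega)=\operatorname{tr}(\Omega\mathsf L_{T_\Lambda}).$$
We obtain $w$ and $\Lambda$ with
$$\sum_jw_jr_j+\sigma^2\operatorname{tr}\Lambda+pB^2\theta\le P',\qquad\theta=\Big[\lambda_{\max}\Big(I+\mathsf L_{T_\Lambda}-N\Lambda-\sum_jw_jQ_j\Big)\Big]_+ .$$
Put $\Delta=\sum_jw_jQ_j+\theta I$ and $W=\Delta+N\Lambda$. Then, for every $\Theta$ in the class,
$$W\succeq I+\mathsf L_{T_\Lambda},\qquad\langle\Theta,\Delta\Theta\rangle+\sigma^2\operatorname{tr}\Lambda\le P'. \tag{15}$$

**The estimator.** Start from $\widehat\Theta_0=0$. Using a fresh batch of $n'$ samples at each step, set
$$\widehat\Theta_{t+1}=W^{-1}N\Lambda\Big(\widehat\Theta_t+\frac1{n'}\sum_i(y_i-\widehat\Theta_tx_i)x_i^\top\Big).$$

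Let $R_t=\Theta-\widehat\Theta_t$. The term in parentheses equals $\Theta+Z$, where $Z$ is centered given the past. Since $\operatorname{Var}(x^\top Ax)\le2\|A\|^2$, the conditional covariance of $Z$ is at most $(\sigma^2I+2\mathsf L_{R_tR_t^\top})/n'$.

We have $R_{t+1}=W^{-1}(\Delta\Theta-N\Lambda Z)$. Also, $AW^{-1}A\preceq A$ whenever $0\preceq A\preceq W$. Put $e_t=\mathbb E\operatorname{tr}(T_\Lambda R_tR_t^\top)$. Then (15) gives
$$\mathbb E\|R_{t+1}\|^2+e_{t+1}\le\mathbb E\langle R_{t+1},WR_{t+1}\rangle\le\langle\Theta,\Delta\Theta\rangle+\frac N{n'}\big(\sigma^2\operatorname{tr}\Lambda+2e_t\big)\le P'+\frac{e_t}2 .$$
Initially, $e_0\le B^2\operatorname{tr}\Lambda\le(B^2/\sigma^2)P'$. Iterating yields $\mathbb E\|R_K\|^2\le2P'+2^{-K}e_0\le3P'$. Let $P'$ decrease to $\mathfrak P^B_N(\rho)$. ∎

### D.2 The corollaries

*Proof of Corollary 4.* Average $D_g^*D_g$ over the conjugacy class of $g$. The result is self-adjoint, and it commutes with the group action and with all its intertwiners. It is therefore a scalar on each $\mathcal H_j$. Taking traces shows that this scalar is $2(1-c_j(g))$.

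Let $P_j$ project onto $\mathcal H_j$. A feasible $\Omega$ gives the feasible point $z_j=\operatorname{tr}(\Omega P_j)$. Conversely, a feasible $z$ gives the feasible operator $\Omega=\sum_jz_jP_j/s_j$.

By convexity, averaging $\Delta_w$ over conjugation does not increase the bracket in (5). The averaged operator is scalar on each component. By Carathéodory's theorem, it still comes from a finitely supported weight with the same total on each conjugacy class. ∎

*Proof of Corollary 6.* Take $G=O(p)$, with $\rho=1$ on $S$ and $\rho=\infty$ elsewhere. Choose $n=2p+2$ and $\sigma^2/n=\kappa^{-2}$.

Every member of $\mathcal T(\rho)$ is within $\kappa^{-1}$ of a scalar matrix. Projecting OLS onto the scalar matrices gives $\mathfrak M_n\le3\kappa^{-2}$.

Let $\Omega\in\mathcal K(\rho)$ be supported on traceless matrices. If $A$ is a unit eigenvector with eigenvalue $t>0$, then $\sqrt tA\in\mathcal T(\rho)$, so $t\le\kappa^{-2}$. Thus $\Omega$ is feasible in (4), and Theorem 2 gives $\operatorname{tr}\Omega\le C\kappa^{-2}\log(3p)$.

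By homogeneity, every density matrix $\Omega$ on the traceless matrices satisfies
$$\sup_{U\in S}\operatorname{tr}(D_U\Omega D_U^*)\ge\frac{\kappa^2}{C\log(3p)} .$$
Sion's theorem gives a finitely supported $\mu$ that achieves at least half of this bound for all such $\Omega$. ∎

### D.3 The separations

*Proof of Proposition 7.* Let $k\ge2$ and $m=196k^2$. Divide the line into $m$ intervals of equal standard Gaussian measure. For $\zeta\sim N(0,1)$, let $\bar\zeta$ be its conditional mean given its interval. Clipping at $\pm t$ with $t=m^{1/4}$ shows that
$$\|\zeta-\bar\zeta\|_{L^2}\le2t/\sqrt m+\sqrt3/t\le k^{-1/2}.$$
Apply this in each of $k$ independent coordinates. We obtain a uniform point $x$ of a grid $\mathcal X\subset\mathbb R^k$ of size $p=m^k$, coupled to a standard Gaussian vector at $L^2$ distance at most one.

Let $G$ be the signed permutations of $\mathcal X$. Set $\rho=0$ on diagonal sign matrices, $\rho=\sqrt2\,|x-y|$ on the transposition of $x$ and $y$, and $\rho=\infty$ elsewhere. Then $\mathcal T(\rho)$ consists of the matrices $\operatorname{diag}(f)$ with $f$ 1-Lipschitz on $\mathcal X$.

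Extend such an $f$ to a 1-Lipschitz function on $\mathbb R^k$. By the Gaussian Poincaré inequality, its Gaussian variance is at most one. The coupling then gives $\operatorname{Var}f(x)\le4$. Projecting OLS onto the scalar matrices therefore has risk at most $4p+2\sigma^2/n=6p$.

On the other hand, the matrices $A_j=\operatorname{diag}((x_j)_{x\in\mathcal X})$, $1\le j\le k$, are mutually orthogonal. Their squared norms lie in $[p(1-1/k),p]$. Hence $\sum_jA_j\otimes A_j$ is feasible in (4), and $\mathfrak P_n\ge(k-1)p$. Finally, $k\asymp\log p/\log\log p$. ∎

*Proof of Proposition 8.* Give tolerance $2/\sqrt p$ to each reflection $I-2zz^\top/p$ with $z\in\{\pm1\}^p$, and tolerance $\infty$ to every other element. The defect of a coefficient vector $\theta$ is $2|\langle\theta,z\rangle|/\sqrt p$, so the class is the unit $\ell_1$ ball. The operator $\Omega=I/p$ is feasible and optimal, so the price is $1$.

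For a linear map $A$ applied to OLS, the average risk over $\theta=\pm e_j$ is at least $(\|I-A\|^2+\|A\|^2)/p\ge1/2$.

Let $Z$ be the OLS error, and let $\widehat\theta$ be the Euclidean projection of OLS onto the ball. Then
$$|\widehat\theta-\theta|^2\le\langle Z,\widehat\theta-\theta\rangle\le2\|Z\|_\infty .$$
The law of $Z$ is rotation invariant, and $\mathbb E|Z|^2\le2$. Hence $\mathbb E\|Z\|_\infty\le C\sqrt{\log(3p)/p}$. ∎

## E Boundary Conditions

**Group structure.** The proofs of Theorems 2 and 5 use only that each $\phi(g)$ is orthogonal. They apply to any family of orthogonal matrices, whether or not it satisfies a group law.

**Unbounded directions.** The class (1) is unbounded along the equivariant matrices. The estimator (3) does not shrink those directions, so its risk does not depend on their size. Theorem 5 needs the bound $B$.

**Computation.** With finitely many finite tolerances, (4) and (7) are semidefinite programs. For infinite families the characterization still holds, but we do not claim an efficient algorithm.

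**Constants and scope of sharpness.** The universal constants are not optimized. Proposition 7 concerns the gap between the price and the minimax risk. It does not show that the best linear estimator must lose the same factor.
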